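# Learning Ising models at the cost of the local energy

Claude

*Autonomous unpublished manuscript*

**One Sentence Summary:** Each coupling of an arbitrary Ising model can be learned from a number of samples that is exponential only in the energy carried by its two spins.

**Abstract.** The standard guarantees for the inverse Ising problem are exponential in the largest field that any spin could feel. We give a polynomial-time estimator for which this worst-case quantity enters only polynomially. From $M$ samples it recovers each coupling $J_{ij}$, with a confidence interval, to accuracy of order $(Mp_{ij})^{-1/2}$. Here $p_{ij}$ is the average probability of the rarest state of the pair given the other spins. It follows that the error is at most of order $e^{u_i+u_j+2|J_{ij}|}/\sqrt M$, where $u_i$ is the mean binding energy of spin $i$. For degree $d\ge2$ and couplings bounded by $\beta$, the factor $e^{3\beta d}$ of Interaction Screening becomes at worst $e^{2\beta(d-1)}$, and we prove that this exponent is exact for each $d$. For spin glasses on regular graphs, the exponent for learning most couplings drops to order $\beta\sqrt d$, with a matching lower bound. In particular, most couplings of the Sherrington–Kirkpatrick model on $N$ spins can be learned from polynomially many samples if and only if its inverse temperature is $O(\ln N)$.

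## Introduction

An Ising model on a graph with $N\ge2$ nodes and edge set $E$ is the distribution

$$
P(\sigma)=\frac1Z\exp\Big(\sum_{(i,j)\in E}J_{ij}\sigma_i\sigma_j+\sum_iH_i\sigma_i\Big),\qquad \sigma\in\{-1,+1\}^N. \tag{1}
$$

The inverse Ising problem asks for $E$ and $J$, given $M$ independent samples. Its difficulty is usually measured by the width $\max_i(|H_i|+\sum_j|J_{ij}|)$. Throughout, $\gamma>0$ is an upper bound on the width and $\Gamma=1+\gamma$. In zero field, with degrees at most $d$ and $\alpha\le|J_{ij}|\le\beta$ on the edges, we take $\gamma=\beta d$. Brackets $\langle\cdot\rangle$ denote averages under (1), and $C,c$ denote positive constants depending only on their subscripts.

Early guarantees for pseudo-likelihood needed restrictive conditions on the correlations [1]. Bresler [2] learned arbitrary bounded-degree models efficiently, and the Interaction Screening method [3] made the sample requirement singly exponential in $\gamma$. The main theorem of Lokhov, Vuffray, Misra and Chertkov [4] bounds the $\ell_2$ error on the couplings at a node, with probability $1-\epsilon/N$, by

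$$
C_d\,e^{4\beta d}\sqrt{\frac{\ln(N^2/\epsilon)}{M}}\qquad\text{and}\qquad C_d\,e^{3\beta d}\sqrt{\frac{\ln(N^2/\epsilon)}{M}} \tag{2}
$$

for regularized pseudo-likelihood and Interaction Screening, respectively. Later algorithms [5–7] dispensed with the degree bound, at the price of an error decaying as $M^{-1/4}$ and a sample requirement of $e^{8\gamma}$ or more. The information-theoretic bounds of [8] place the optimal requirement between $e^{\gamma}$ and $e^{4\gamma}$, with the upper bound attained by an exponential-time search.

The width does not see the signs of the couplings. Yet the experiments in [4] found spin glasses easier to learn than ferromagnets. That paper also conjectured that, for dense systems such as the Sherrington–Kirkpatrick (SK) model, the sample requirement is polynomial in $N$ and exponential in the typical energy per spin.

The closest earlier work is that of Gaitonde and Mossel [9]. They replaced the width in the exponent by any bound that each local field obeys with probability $3/4$. Their argument contains a qualitative form of the principle studied here, with an unspecified constant in the exponent and error $M^{-1/4}$. Building on it, Chandrasekaran and Klivans [10] learned all couplings of a spin glass with a sample requirement exponential in $b^2+b\sqrt{\ln N}$, where $b=\beta\sqrt d$. This is polynomial for $b=O(\sqrt{\ln N})$. Better polynomial rates are known for the SK model at high temperature [11].

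In what follows we prove an error bound for each pair of spins in each Ising model, with the rate $M^{-1/2}$ and a sharp exponent. It improves (2) and identifies the optimal exponent that was left open in [4, 8]. Together with a new lower bound, it also establishes the conjecture of [4] for all but an arbitrarily small fraction of the SK couplings.

## Results

### Online pair screening estimator

Fix a pair $(i,j)$, which need not be an edge. Put $x=\sigma_i$ and $s=\sigma_i\sigma_j$, and let $z\in\{\pm1\}^{N-1}$ list the constant $1$ and the remaining spins. Let $a_i=H_i+\sum_{k\ne i,j}J_{ik}\sigma_k$, and define $a_j$ likewise. Then

$$
P(s,x\mid z)=\frac{e^{J_{ij}s+xc_s}}{\mathcal Z(z)},\qquad c_s=a_i+sa_j=\theta_s\cdot z,\qquad\|\theta_s\|_1\le2\gamma. \tag{3}
$$

Thus $4J_{ij}$ is the log odds ratio of a $2\times2$ table that depends on $z$. The precision of an empirical odds ratio is governed by the rarest cell of the table [12], which suggests the quantity

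$$
p_{ij}=\Big\langle\min_{s,x}P(s,x\mid z)\Big\rangle. \tag{4}
$$

The difficulty is that each sample comes from a different unknown table. Moreover, the vectors $\theta_\pm$ may be far harder to learn than $J_{ij}$ itself.

The *Online Pair Screening Estimator* (OPSE) takes as input the samples, the bound $\gamma$ and a level $\epsilon\in(0,1)$. For each integer $n$ with $|n|\le\Gamma$, which serves as a rough guess of $J_{ij}$, it makes one pass through the data. A pass starts with $G_\pm=0\in\mathbb R^{N-1}$ and $T_\pm=0$, and treats each sample $(s,x,z)$ as follows.

1. For both signs $s'$, compute the probe field $\hat c_{s'}=\hat\theta_{s'}\cdot z$, where
$$
\hat\theta_{s',k}=2\gamma\,\frac{\sinh(\nu_{s'}G_{s',k})}{\sum_l\cosh(\nu_{s'}G_{s',l})},\qquad \nu_{s'}=\sqrt{\frac{\ln(2N)}{1+T_{s'}}}.
$$
2. Give the sample the weight
$$
V=\omega\,e^{-ns-x\hat c_s}\in(0,1],\qquad \omega=\min_{s',x'}e^{ns'+x'\hat c_{s'}}.
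$$
3. For the observed sign $s$ only, add $Vxz$ to $G_s$ and add $V$ to $T_s$.

Keep the pass for which $T=\min(T_+,T_-)$ is largest, and set

$$
\tilde J_{ij}=n+\frac12\ln\frac{T_+}{T_-},\qquad r(T)=20\,\Gamma\sqrt{\frac{L(T)}{T}},\qquad L(T)=\ln\frac{12\,\Gamma N^2M}{\epsilon T}, \tag{5}
$$

with $r(0)=\infty$. If $r(T)\le1/2$, the confidence interval is $\mathcal C_{ij}=[\tilde J_{ij}-r(T),\tilde J_{ij}+r(T)]$. Otherwise $\mathcal C_{ij}=\mathbb R$. The estimate $\hat J_{ij}$ is the point of $\mathcal C_{ij}$ nearest to zero. The cost is $O(\Gamma MN)$ elementary operations per pair.

Several ingredients are borrowed. Weighting by inverse Boltzmann factors is the idea of [3], and multiplicative updates were brought to this problem in [5]. The step size is that of [13]. The cancellation of first-order errors in the probe fields is an instance of double robustness for odds ratios [14], and regret bounds were turned into confidence sets in [15]. The additional ingredient here is the factor $\omega$. It keeps every weight at most one, while keeping its mean at least $p_{ij}$ *however wrong the probe fields are*.

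### Learning structure and parameters at a local cost

Our main result, Theorem 1 of the Supplementary Text, holds for every Ising model. With probability at least $1-\epsilon$, all intervals contain the true couplings, $\hat J_{ij}=0$ for every non-edge, and every edge satisfies

$$
|\hat J_{ij}-J_{ij}|\le C\,\Gamma^{5/2}\sqrt{\frac{\ln(N/\epsilon)}{M\,p_{ij}}}. \tag{6}
$$

Let $h_i=H_i+\sum_kJ_{ik}\sigma_k$ be the local field. The mean binding energy of spin $i$ is $u_i=\langle\sigma_ih_i\rangle=\langle h_i\tanh h_i\rangle\ge0$. We show in Materials and Methods that

$$
p_{ij}^{-1/2}\le4\,e^{u_i+u_j+2|J_{ij}|}. \tag{7}
$$

The exponent thus involves only the energy that the two spins actually carry. Frustration lowers it, and frozen spins elsewhere in the system do not appear in it.

### Exact exponent at bounded degree

In the setting of (2), with $d\ge2$, we obtain for all nodes at once

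$$
\|\hat J_i-J_i\|_2\le C\sqrt d\,(1+\beta d)^{5/2}\,e^{\kappa_i}\sqrt{\frac{\ln(N/\epsilon)}{M}},\qquad
\kappa_i=\min\Big\{2\beta(d-1),\ 2\beta+u_i+\max_{j\in\partial i}u_j\Big\}, \tag{8}
$$

where $\partial i$ is the set of neighbors of $i$. Since $(1+\beta d)^{5/2}\le Ce^{\beta d}$, this is never worse than (2) beyond constants. The graph is recovered exactly as soon as

$$
M\ge C\,(1+\beta d)^3\,e^{4\beta(d-1)}\,\frac{\ln(N/\epsilon)}{\min(\alpha,1)^2}. \tag{9}
$$

Theorem 2 shows that no method can lower the worst-case exponent in (8) for any $d\ge2$, or the exponent in (9) for any $d\ge4$. In the notation $M_{\rm opt}\propto e^{c\gamma}$ of [4], the answer for zero field, $d\ge4$ and fixed $\alpha\le1/2$ is therefore

$$
c=4-4/d.
$$

For $d=4$ this is $c=3$. It lies below the value $3.8$ fitted in [4] for the best estimator on the hardest square-lattice example.

### Application to spin glasses

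Consider independent Gaussian or $\pm\beta$ couplings of variance $\beta^2$ on any $d$-regular graph, and suppose $b=\beta\sqrt d\ge1$. The energy per spin is $O(b)$. By Theorem 3, $e^{O(b)}(d\ln N)^2$ samples recover any prescribed fraction of the couplings short of all, to any prescribed relative accuracy. Conversely, for Gaussian couplings on disjoint cliques with $d$ and $b$ large, $d\,e^{\Omega(b)}$ samples are needed even to guess their signs appreciably better than chance.

The SK model is the case $d=N-1$, with inverse temperature $b$. Most of its couplings are thus learnable in polynomial time when $b=O(\ln N)$. When $b/\ln N\to\infty$, polynomially many samples give a vanishing advantage in guessing their signs.

## Discussion

The bound (6) accounts for the difference between ferromagnets and spin glasses observed in [4]. A ferromagnet satisfies all its bonds at once and reaches an energy $\beta d$ per spin. Frustration limits a spin glass to order $\beta\sqrt d$. The lower bounds show that both exponents are attained.

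The optimality statements have different scopes. The exponents in (8) and (9) are optimal in the worst case over Ising models. The factor $p_{ij}^{-1/2}$ is optimal at *every* Ising model, but only against alternatives whose fields may contain two additional many-body features (Theorem 2c). For particular models, a method that exploits the global pairwise structure may do better. Our spin glass theorem concerns most couplings, whereas [10] concerns all of them. A remark in Section S3 recovers the exponent of [10] from (6).

These results concern a new estimator and do not sharpen the analysis of the estimators in [4]. The OPSE takes $O(\Gamma MN^3)$ operations in total, a factor $N$ more than node-wise methods. It also needs a bound on the width, although overestimating it costs only a polynomial factor. We have not optimized the polynomial prefactors, including the power of $N$ for the SK model.

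## Materials and Methods

### Pair screening property

Fix a pass, and condition on the earlier samples and on the current $z$. The probe fields and $\omega$ are then fixed. Write $\mathbb E'$ for this conditional expectation, and put

$$
\Delta=J_{ij}-n,\qquad \delta_s=\hat c_s-c_s,\qquad U=V(1+x\delta_s).
$$

By (3), $P(s,x\mid z)\,V=(\omega/\mathcal Z)\,e^{\Delta s}e^{-x\delta_s}$. Sum over $x$, and use $e^{-y}(1+y)\le1\le\cosh y$. With $\mathbf 1_s$ the indicator that $\sigma_i\sigma_j=s$, this gives

$$
\mathbb E'[U\mathbf 1_s]\ \le\ \frac{2\omega}{\mathcal Z}\,e^{\Delta s}\ \le\ \mathbb E'[V\mathbf 1_s]. \tag{10}
$$

The updates will ensure that the total of $U$ is not much smaller than that of $V$. Both inequalities are then nearly tight in total, so that $T_+/T_-\approx e^{2\Delta}$.

Furthermore, $V=1$ on the state attaining the minimum in $\omega$. Whichever state that is, its true probability is at least that of the rarest state. Hence

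$$
\mathbb E'[V]\ge\min_{s,x}P(s,x\mid z). \tag{11}
$$

### From the rarest state to the local energy

Let $f(s,x)=J_{ij}s+xc_s$. Since $f(s,x)+f(s,-x)\ge-2|J_{ij}|$ and $f\le\ln\mathcal Z$, we have

$$
\min_{s,x}P(s,x\mid z)\ge e^{-2|J_{ij}|}\mathcal Z^{-2}. \tag{12}
$$

Now $\ln\mathcal Z$ is the conditional mean of $f$ plus an entropy of at most $\ln4$. Also $\langle f\rangle=u_i+u_j-J_{ij}\langle\sigma_i\sigma_j\rangle$. Jensen's inequality gives

$$
p_{ij}\ge e^{-2|J_{ij}|-2\langle\ln\mathcal Z\rangle}\ge\tfrac1{16}\,e^{-2u_i-2u_j-4|J_{ij}|},
$$

which is (7).

We also need two worst-case bounds. Flipping one spin of the pair changes $f$ by at most $2\gamma$, and flipping both changes it by at most $2|a_i|+2|a_j|\le4\gamma$. For an edge of a zero-field model of degree at most $d$, we have $|a_i|,|a_j|\le\beta(d-1)$, and $2\beta d\le4\beta(d-1)$ when $d\ge2$. The likeliest state has probability at least $1/4$, so

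$$
p_{ij}\ge\tfrac14e^{-4\gamma}\ \text{ always},\qquad p_{ij}\ge\tfrac14e^{-4\beta(d-1)}\ \text{ for such an edge}. \tag{13}
$$

# Supplementary Text

Section S1 states and proves the guarantee for the OPSE. Section S2 contains the lower bounds, and Section S3 treats spin glasses.

## S1. Analysis of the estimator OPSE

**Theorem 1.** *Let $M$ independent samples be drawn from any Ising model of width at most $\gamma$, and put*

$$
R_{ij}=90\,\Gamma\sqrt{\frac{\ln\big(240\,\Gamma N^2/(\epsilon p_{ij})\big)}{M\,p_{ij}}}.
$$

*With probability at least $1-\epsilon$, the following holds for all pairs simultaneously. The interval $\mathcal C_{ij}$ contains $J_{ij}$, and its half-length is at most $R_{ij}$ whenever $R_{ij}\le1/2$.*

We first deduce the bounds of the main text. On this event $\hat J_{ij}$ lies between $0$ and $J_{ij}$, so it vanishes on non-edges. Its error is at most $2R_{ij}$ if $R_{ij}\le1/2$, and at most $|J_{ij}|\le2\Gamma R_{ij}$ otherwise. By (13), the logarithm in $R_{ij}$ is at most $C\Gamma\ln(N/\epsilon)$. This proves (6). Summing squares over the neighbors of $i$, and using (7) and (13), gives (8). Finally, an edge is detected when $R_{ij}<\min(\alpha,1)/2$, which gives (9).

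The proof of the theorem has two parts. We first show that the two weighted counts of every pass are balanced, and then read off the coverage and length of the intervals.

### Analysis of a single pass

Fix a pair and an integer $n$. A subscript $m$ refers to the $m$-th sample, and $\ell=\ln(2N)$.

**Estimation of the regret:** We claim that for every sequence of samples and each sign $s$, the final value of $T_s$ satisfies

$$
\sum_{m:\,s_m=s}U_m\ \ge\ T_s-4\gamma\sqrt{\ell(1+T_s)}. \tag{S1}
$$

Consider the potential

$$
\Phi(\nu,G)=\frac1\nu\ln\Big(\frac1{N-1}\sum_k\cosh\nu G_k\Big).
$$

It equals $\nu^{-1}\ln\mathbb E\,e^{\nu X}$ for $X$ uniform on the list of numbers $\pm G_k$. It is therefore nondecreasing in $\nu$, and it is at least $\|G\|_\infty-\ell/\nu$. Its second derivative in $G$ along a vector $g$ is $\nu$ times a variance, and is at most $\nu\|g\|_\infty^2$. Its gradient at $(\nu_s,G_s)$ is $\hat\theta_s/(2\gamma)$.

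An update adds $Vxz$ to $G_s$ and decreases $\nu_s$. If $T$ is the value of $T_s$ before the update, then $\Phi(\nu_s,G_s)$ increases by at most

$$
\frac{Vx\hat c_s}{2\gamma}+\frac{\nu_sV^2}{2}\ \le\ \frac{Vx\hat c_s}{2\gamma}+\frac{\sqrt\ell\,V}{2\sqrt{T+V}}\ \le\ \frac{Vx\hat c_s}{2\gamma}+\sqrt\ell\,\big(\sqrt{T+V}-\sqrt T\big),
$$

where we used $V\le1$. The potential starts at zero. Summing over the samples of sign $s$ gives

$$
\|G_s\|_\infty\le\frac1{2\gamma}\sum Vx\hat c_s+2\sqrt{\ell(1+T_s)}.
$$

On the other hand, $\sum Vxc_s=\theta_s\cdot G_s\le2\gamma\|G_s\|_\infty$. Hence $\sum Vx\delta_s\ge-4\gamma\sqrt{\ell(1+T_s)}$, which is (S1).

**Estimation of the fluctuations:** Define

$$
w_s=e^{-|\Delta|-\Delta s}\le1,\qquad B_s=w_sT_s,\qquad B=B_++B_-\in(0,M].
$$

We claim that, with probability at least $1-\epsilon/2$, every pass for every pair satisfies

$$
|B_+-B_-|\le\tfrac45\,r(B)\,B. \tag{S2}
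$$

Fix $s$ and let

$$
\xi_m=\frac{1}{4\Gamma}\Big(w_sU_m\mathbf 1\{s_m=s\}-w_{-s}V_m\mathbf 1\{s_m=-s\}\Big).
$$

By (10), $\xi_m$ has nonpositive mean given the earlier samples. Since $|\delta_s|\le4\gamma$, we have $|\xi_m|\le w_{s_m}V_m\le1$, and so $\sum_m\xi_m^2\le B$.

For $0<\lambda\le1/2$, the product $\prod_m(1+\lambda\xi_m)$ is positive and has mean at most one. Also $1+y\ge e^{y-y^2}$ for $|y|\le1/2$. By Markov's inequality, for any $y>0$,

$$
\sum_m\xi_m\le\frac y\lambda+\lambda B\qquad\text{with probability at least }1-e^{-y}. \tag{S3}
$$

For $k\ge1$ set

$$
\tau_k=M2^{-k},\qquad y_k=\ln(6\,\Gamma N^22^k/\epsilon),\qquad \lambda_k=\sqrt{y_k/\tau_k}.
$$

Apply (S3) with $(\lambda_k,y_k)$ for every $k$ such that $\lambda_k\le1/2$. There are at most $N^2/2$ pairs, at most $3\Gamma$ values of $n$, and two signs. The total failure probability is thus at most $\epsilon/2$. Suppose that no failure occurs.

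The right side of (S2) equals $16\Gamma\sqrt{BL(B)}$, so the claim is trivial unless $B>256L(B)$. In that case $B\ge1$. Choose $k$ with $\tau_k<B\le2\tau_k$. Then $y_k\le L(B)$ and $\lambda_k\le\sqrt{2L(B)/B}<1/2$, and (S3) yields

$$
\sum_m\xi_m\le(1+\sqrt2)\sqrt{BL(B)}.
$$

In the other direction, use (S1) together with $w_s^2(1+T_s)\le2B$ and $\ell\le L(B)$:

$$
4\Gamma\sum_m\xi_m\ge B_s-B_{-s}-4\Gamma\sqrt{2BL(B)}.
$$

Both inequalities hold for either sign, and $4(1+2\sqrt2)<16$. This proves (S2).

### Analysis of the intervals

**Coverage:** Assume (S2), and consider any pass with $r(T)\le1/2$, where $T=\min(T_+,T_-)$. One of $w_\pm$ equals one, so $B\ge T$. The function $r$ is decreasing on $(0,M]$. Since $\frac12\ln(B_+/B_-)=\tilde J_{ij}-J_{ij}$,

$$
\tanh|\tilde J_{ij}-J_{ij}|=\frac{|B_+-B_-|}{B}\le\tfrac45\,r(T)\le\tanh r(T).
$$

The last step uses $\tanh r\ge r-r^3/3$. Hence $J_{ij}\in\mathcal C_{ij}$, whichever pass is kept.

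**Length:** Suppose $R_{ij}\le1/2$. Write $p=p_{ij}$ and note that $r(Mp/20)\le R_{ij}$. Consider the pass in which $n$ is an integer nearest to $J_{ij}$, so that $w_\pm\ge1/e$.

By (11) and independence of the samples, $V_m$ has mean at least $p$ given the earlier samples. As $e^{-V}\le1-(1-e^{-1})V$ on $[0,1]$, we get $\mathbb E\,e^{-\sum_mV_m}\le e^{-(1-e^{-1})Mp}$. Consequently

$$
\mathbb P\big[T_++T_-<Mp/2\big]\le e^{-Mp/8}\le\epsilon/N^2,
$$

where the last step uses $R_{ij}\le1/2$. A union bound over the pairs costs at most $\epsilon/2$.

Outside this exceptional event, $B\ge Mp/(2e)$ and so $r(B)\le1/2$. Then (S2) gives

$$
T_\pm\ge B_\pm\ge0.3\,B\ge Mp/20.
$$

The pass that is kept has at least as large a value of $T$, so its radius is at most $r(Mp/20)\le R_{ij}$. This proves Theorem 1. ∎

## S2. On the optimality of the exponents

**Theorem 2.** *Let $0<\epsilon\le1/8$. In (a) and (b), let $\beta\ge1$ and $N\ge2d$, and consider zero-field ferromagnets with degrees at most $d$ and couplings at most $\beta$.*

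*(a) Let $d\ge2$. For every estimator there is such a model on which, with probability at least $\epsilon$,*

$$
|\hat J_{12}-J_{12}|\ge c_d\min\Big\{1,\ e^{2\beta(d-1)}\sqrt{\ln(1/\epsilon)/M}\Big\}.
$$

*(b) Let $d\ge4$ and $0<\alpha\le1/2$. Any method that recovers, with probability at least $1/2$, the graph of every such model with edge couplings at least $\alpha$ needs*

$$
M\ge c_d\,\alpha^{-2}e^{4\beta(d-1)}\ln\frac{N}{12d}.
$$

*(c) Let $P$ be any Ising model and $(i,j)$ any pair. There are $\pm1$-valued functions $\sigma_i^\circ,\sigma_j^\circ$ of $z$, a number $t$ with*

$$
c\min\Big\{1,\sqrt{\ln(1/\epsilon)/(Mp_{ij})}\Big\}\le t\le\tfrac12,
$$

*and a distribution $Q$ under which the pair has a conditional law of the form (3), with coupling $J_{ij}+t$ and fields $a_i+t\sigma_j^\circ$ and $a_j+t\sigma_i^\circ$. Every estimator of the coupling errs by at least $t/2$ with probability at least $\epsilon$ under $P$ or under $Q$.*

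Since $u_i\le\beta d$, part (a) with large $d$ shows that the coefficient of $u_i+u_j$ in the error bound (6)–(7) cannot be lowered. The distribution $Q$ in (c) need not be pairwise. However, the proof of Theorem 1 uses only the conditional law (3). It covers $Q$ once $\sigma_i^\circ,\sigma_j^\circ$ are appended to $z$, and $N,\gamma$ are replaced by $N+2,\gamma+1/2$.

**A two-point bound:** Let $P_t\propto P_0e^{t\phi}$, and suppose that $\phi^2$ has mean at most $v$ under $P_t$ for all $t\in[0,1/2]$. The log-partition function then has second derivative at most $v$, so $\mathrm{KL}(P_0\|P_t)\le vt^2/2$.

The Bretagnolle–Huber inequality [16] states that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. With $M$ samples, every test of $P_0$ against $P_t$ therefore has average error at least

$$
\tfrac14\,e^{-Mvt^2/2}. \tag{S4}
$$

For $t=\min\{1/2,\sqrt{2\ln(1/(4\epsilon))/(Mv)}\}$, this is at least $\epsilon$. Any estimator of a parameter that differs by $t$ between the two laws then errs by at least $t/2$, with probability at least $\epsilon$, under one of them. Note that $\ln(1/(4\epsilon))\ge\frac13\ln(1/\epsilon)$.

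**Proof of (a):** As in [8], we use a strongly coupled clique. Take $K_{d+1}$ if $d\ge3$, and the cycle $1,2,3,4$ if $d=2$. Give each edge the coupling $\beta-1/2$ and leave the other spins isolated. Perturb by

$$
\phi=(\sigma_1-\sigma_3)(\sigma_2-\sigma_4)=\sigma_1\sigma_2+\sigma_3\sigma_4-\sigma_1\sigma_4-\sigma_2\sigma_3.
$$

For $t\le1/2$, the couplings of $P_t$ stay in $[\beta-1,\beta]$.

If $\phi\ne0$, two of these four spins are positive and two are negative, so at least $2(d-1)$ bonds are broken. Relative to the all-plus state, such a configuration has weight at most $e^{-4(d-1)(\beta-1/2)+2}$. The component has at most $2^{d+2}$ configurations and $\phi^2\le16$. We may thus take $v=C_de^{-4\beta(d-1)}$ in the two-point bound.

**Proof of (b):** Take $K_{d,d-1}$ with couplings $\beta$, and let nodes $1,2,3,4$ lie on the side of size $d$. Add the edges $(1,4)$ and $(2,3)$ with coupling $\alpha$. This defines $P_0$. With the same $\phi$, the model $P_\alpha$ has the weak edges $(1,2)$ and $(3,4)$ instead. Both models have maximum degree $d$.

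If $\phi\ne0$, each of the $d-1$ nodes on the other side has at least two broken strong bonds. So again we may take $v=C_de^{-4\beta(d-1)}$.

Now form $K=\lfloor N/(2d)\rfloor$ disjoint copies, and choose $P_0$ or $P_\alpha$ uniformly and independently in each. The posterior factorizes over the copies. By (S4), the probability of identifying all of them is at most $(1-\frac14e^{-Mv\alpha^2/2})^K$. For this to reach $1/2$ we need $Mv\alpha^2/2\ge\ln(K/3)$, and $K\ge N/(4d)$.

**Proof of (c):** Let $(\sigma_i^\circ,\sigma_j^\circ)$ be a least likely state of the pair given $z$. Take $P_0=P$ and

$$
\phi=(\sigma_i+\sigma_i^\circ)(\sigma_j+\sigma_j^\circ).
$$

Then $Q=P_t$ has the stated conditional law. The event $\phi\ne0$ has probability $p_{ij}$ under $P$, and $P_t\le e^4P$ for $t\le1/2$. The two-point bound applies with $v=16e^4p_{ij}$. ∎

## S3. Sample complexity of spin glasses

In this section $\mathbb E$ and $\mathbb P$ include the randomness of the couplings.

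**Theorem 3.** *Fix $\eta\in(0,1/2)$. Consider a zero-field model on a $d$-regular graph whose edge couplings are independent, and either $\mathcal N(0,\beta^2)$ or uniform on $\{\pm\beta\}$. Let $b=\beta\sqrt d\ge1$.*

*(a) Run the OPSE with $\epsilon=\eta/4$ and $\gamma=b\sqrt{2d+2\ln(4N/\eta)}$ on $M\ge e^{C_\eta b}(d\ln N)^2$ samples. The expected fraction of edges with $|\hat J_{ij}-J_{ij}|>\eta\beta$ is at most $\eta$. With probability at least $1-\eta$, no false edge is reported.*

*(b) Suppose that the graph is a disjoint union of cliques, the couplings are Gaussian, and $d,b\ge C_\eta$. If $M\le d\,e^{\eta b/80}$, then no estimator finds the sign of any given edge coupling with probability above $1/2+\eta$, even if it knows the graph.*

### Upper bound

For each $\sigma$, the sum $\sum_{(i,j)\in E}J_{ij}\sigma_i\sigma_j$ is sub-Gaussian with variance proxy $Nb^2/2$. Its expected maximum over the $2^N$ configurations is therefore at most $Nb\sqrt{\ln2}$. As $\sum_iu_i$ is twice its Gibbs average,

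$$
\frac1N\sum_i\mathbb E\,u_i\le2b. \tag{S5}
$$

For a uniformly chosen edge, the nonnegative variable $u_i+u_j+2|J_{ij}|$ has mean at most $6b$. By Markov's inequality and (7), $p_{ij}\ge\frac1{16}e^{-48b/\eta}$ except with probability $\eta/4$.

A union bound over the signs of the neighbors shows that the width exceeds $\gamma$ with probability at most $N2^de^{-\gamma^2/(2b^2)}\le\eta/4$. When it does not, Theorem 1 fails with probability at most $\eta/4$.

Outside these three events, $\Gamma^2\le C_\eta b^2d\ln N$ and the logarithm in $R_{ij}$ is at most $C_\eta b\ln N$. Since $\beta\ge d^{-1/2}$, the stated sample size gives $R_{ij}\le\min(1,\eta\beta)/2$. False edges are excluded outside the last two events. This proves (a).

### Lower bound

Different cliques are independent, so it suffices to treat the edge $(1,2)$ of a single clique. Define its effective coupling $\Theta$ by $\langle\sigma_1\sigma_2\rangle=\tanh\Theta$. We show that $|\Theta|$ is typically at least of order $b$, so that the product $\sigma_1\sigma_2$ almost never fluctuates.

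**Estimation at scale one:** Symmetry, Gaussian integration by parts and (S5) give

$$
2b\ge\mathbb E\,u_1=d\,\mathbb E\big[J_{12}\langle\sigma_1\sigma_2\rangle\big]=b^2\,\mathbb E\big[\cosh^{-2}\Theta\big].
$$

Hence $\mathbb P[|\Theta|\le1]\le2\cosh^2(1)/b\le5/b$.

**Estimation at all scales:** Let $\langle\cdot\rangle_0$ be the Gibbs average in the system with spins $1$ and $2$ removed. By (3),

$$
\Theta=J_{12}+\tfrac12\ln\langle\cosh c_+\rangle_0-\tfrac12\ln\langle\cosh c_-\rangle_0,\qquad c_\pm=\sum_{k\ge3}(J_{1k}\pm J_{2k})\sigma_k.
$$

The Gaussian vectors $(J_{1k}+J_{2k})_k$ and $(J_{1k}-J_{2k})_k$ are independent and identically distributed. We can also realize $J_{12}$ as the difference of two independent $\mathcal N(0,\beta^2/2)$ variables. Given the couplings among the other spins, $\Theta=X_+-X_-$ is therefore a difference of two i.i.d. variables.

Let $q_k$ be the conditional probability that $X_+\in[k,k+1)$. Conditionally, for any $t>0$,

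$$
\mathbb P[|\Theta|\le t]\le\sum_{|k-l|\le t+1}q_kq_l\le(2t+3)\sum_kq_k^2\le(2t+3)\,\mathbb P[|\Theta|\le1].
$$

This is a weak form of an inequality of Alon and Yuster [17]. Averaging over the conditioning gives

$$
\mathbb P[|\Theta|\le t]\le\frac{5(2t+3)}{b}. \tag{S6}
$$

**Testing the sign:** Take $t=\eta b/40$ and $b\ge60/\eta$. By (S6) and Chebyshev's inequality, with probability at least $1-3\eta/4$,

$$
|\Theta|>t\qquad\text{and}\qquad J_{12}^2\le\frac{4b^2}{\eta d}.
$$

For $d\ge C_\eta$, the second bound implies $2|J_{12}|\le t/2$.

Reveal $|J_{12}|$ and all other couplings to the estimator. The two signs of $J_{12}$ remain equally likely. On the event above, the effective coupling has absolute value at least $t/2$ along the whole segment from $J_{12}$ to $-J_{12}$. The variance of $\sigma_1\sigma_2$ is at most $4e^{-t}$ there. The Kullback–Leibler divergence between the two laws of the $M$ samples is thus at most

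$$
8MJ_{12}^2e^{-t}\le\frac{32\,b^2}{\eta}\,e^{-\eta b/80}\le\eta^2
$$

for $b\ge C_\eta$. By Pinsker's inequality, their total variation distance is at most $\eta$ on this event, so its expectation is at most $2\eta$. The probability of a correct guess is then at most $1/2+\eta$. This proves (b). ∎

**Remark.** Theorem 1 also covers all couplings at once, through the cavity argument of [10]. Let $\langle\cdot\rangle_0$ now omit spins $i$ and $j$. By (12) and Jensen's inequality,

$$
p_{ij}\ge e^{-2|J_{ij}|}\langle\mathcal Z^{-1}\rangle^2=e^{-2|J_{ij}|}\langle\mathcal Z\rangle_0^{-2}.
$$

The couplings in $\mathcal Z$ are independent of $\langle\cdot\rangle_0$, so $\mathbb E\langle\mathcal Z/4\rangle_0^q\le e^{q^2b^2}$ for $q\ge1$. Apply Markov's inequality with $q=1+\sqrt{3\ln N}/b$, bound $|J_{ij}|$ by its sub-Gaussian tail, and take a union bound. With probability $1-O(1/N)$, every pair has $p_{ij}\ge e^{-C(b^2+b\sqrt{\ln N})}$. Thus (6) gives the exponent of [10] in zero field, with error decaying as $M^{-1/2}$.
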